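\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Hard Proximity Constraints in Personalized\\
Federated Learning: A Sharp $n^{2/5}$ Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The RWSADMM framework of Parsons et al.\ personalizes Federated Learning (FL) by requiring
the models of adjacent clients to differ by at most a given tolerance. These hard constraints
are meant to avoid the bias of regularization. We ask how much bias they create themselves when
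the true models satisfy all of them, and we answer for Gaussian mean estimation. Over all graphs
and tolerances with $n$ clients and $N$ samples in total, the largest ratio between the
worst-case risk of the constrained solution and the minimax risk is
$\Theta(\min\{(nN)^{1/5},n^{1/2}\})$. For equal sample sizes it is $\Theta(n^{2/5})$, which is
attained with one common tolerance on radio-range graphs and on graphs of degree at most six.
More precisely, we find the largest possible risk for every value of the minimax risk, with no
logarithmic gap. The upper bound comes from a cubic tail inequality for the bias that holds for
every system of difference constraints. In particular, it determines how suboptimal Lipschitz
least squares can be on an $n$-point metric space.
\end{abstract}

\section{Introduction}

Personalized FL trains one model per client and lets similar clients share statistical strength.
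Similarity is often encoded by a penalty. Parsons et al.~\cite{parsons} encode it by hard
inequality constraints between adjacent clients, which a mobile server enforces while it walks
over the network. One of their reasons is that penalties may bias the models. A constraint does
look harmless when the truth satisfies it, since the solution is then exact on noiseless data.
On noisy data, two questions arise. a) How much accuracy can correct proximity constraints lose
against the best estimator that has the same information? b) Does the worst loss occur on the
networks that a mobile server would visit?

For instance, consider a convoy of squads along a road, each within radio range of the next.
Suppose that the true models drift from squad to squad by the full tolerance. A fit that follows
the drift has no slack, so all clients in a squad must receive the same model. A flatter fit
lets every client move a little toward its own noise, and this can lower the training loss.
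The constrained solution may therefore flatten a drift that plain averaging within squads
would recover. This is a property of the minimizer, so it affects every solver that converges
to it, whatever route the server takes.

Call the ratio of the worst-case risk of the constrained solution to the minimax risk the
\emph{price} of the constraints. We make three contributions. First, we prove \textbf{a tail
inequality for the bias that holds on every graph}: if the minimax risk is $k$, the clients with
bias above $t$ hold $O(k^2/t^3)$ samples. Second, we deduce that the risk is
$O(\min\{N^{1/3}k^{4/3},\sqrt{nk}\})$ and show that \textbf{this bound is attained for all $n$,
$N$ and $k$}. The largest price is thus $\Theta(n^{2/5})$ for equal sample sizes, and grows to
$\Theta(n^{1/2})$ with their imbalance. Third, we show that \textbf{the convoy is already a
worst case} for equal sample sizes, as is a network of bounded degree.

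\section{Related Work}

Our question comes from personalized FL, and its answer belongs to the theory of constrained
least squares. We discuss the two in turn.

\textbf{Personalization over graphs\quad}
pFedMe~\cite{pfedme} penalizes the distance to a global model, and~\cite{fedu} uses a Laplacian
penalty. Proximity constraints were used in multi-agent optimization in~\cite{koppel} and were
combined with a mobile server in~\cite{parsons}. The guarantees in these papers concern the
convergence of algorithms. Risk bounds for Laplacian penalties on neighborhood graphs appear
in~\cite{green}. For symmetric polytopes, which include our feasible sets up to a common shift
of all models, an efficiently computable linear estimator is minimax up to a logarithmic
factor~\cite{jn}. A polynomial price is therefore avoidable.

\textbf{Suboptimality of least squares\quad}
Least squares can miss the minimax rate~\cite{bm,kggs}. Over general convex subsets of $\R^n$
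it can lose a factor of order $\sqrt n$~\cite{chatterjee}, and its risk is always
$O(\sqrt{nk}\log^3n)$ when the minimax risk is $k$~\cite[Corollary~2.12]{pn}. Kur, Putterman and
Rakhlin~\cite{kpr} showed that its variance is of at most minimax order, so that any larger loss
is bias. Lemma~\ref{lem:prior} is a version of their principle, and the bound $O(\sqrt{nk})$
without logarithms is an immediate consequence of it.

The closest works are those of Peng~\cite{peng} and Wang~\cite{wang} on Lipschitz regression in
$[0,1]^d$, with a random design of density bounded above and below and a fixed noise level.
For $d\ge3$, Peng proved suboptimality in the sup-norm. Wang found that the price in squared
loss has order $n^{(d-2)/(d(d+2))}$, which is largest at $d=5$, where it is $n^{3/35}$.
The mechanism of giving up slope to fit noise appears in these papers, and our proof for the
convoy follows their pattern. In contrast to them, we let the geometry, the tolerances and the
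sample sizes be arbitrary. The main new step is an upper bound that uses no geometric
assumption and is still polynomially below what convexity alone allows. It starts from a
level-set perturbation that is classical in isotonic regression~\cite{rwd}; related
perturbations are used in~\cite{shz,peng}.

\section{Estimation under Hard Proximity Constraints}

We first fix notation. There are $n\ge2$ clients. Client $i$ holds $w_i\ge1$ samples,
$w(U)=\sum_{i\in U}w_i$, and $N=\sum_iw_i$. We give $\R^n$ the inner product
$\ip{u}{v}=\sum_iw_iu_iv_i$ and its norm $\norm{\cdot}$. The indicator vector of $U$ is
$\one_U$. Scalar functions, maxima and minima act on vectors entrywise. The letters $c,C$ denote
positive universal constants that may change between occurrences, and $\asymp$ is equality up to
such constants.

Let $\mathcal G$ be a connected graph on the clients, let $\mathcal N(i)$ consist of $i$ and its
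neighbors, and let $\epsilon_i\ge0$ be tolerances. The problem of~\cite{parsons} is
\begin{equation}\label{eq:P}
\min_x\ \frac1n\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad
|x_i-x_j|\le\epsilon_i\quad\text{for all } i \text{ and } j\in\mathcal N(i).
\end{equation}
RWSADMM is derived from a stronger form of the constraints, with server variables $y_i$:
\begin{equation}\label{eq:lift}
|y_i-x_j|\le\epsilon_i/2\quad\text{for all } i \text{ and } j\in\mathcal N(i).
\end{equation}
Eliminating $y_i$ leaves $|x_j-x_l|\le\epsilon_i$ for $j,l\in\mathcal N(i)$. In both cases the
feasible set of $x$ is a \emph{difference system}, that is, a nonempty set
\begin{equation}\label{eq:K}
K=\{x\in\R^n:\ x_i-x_j\le c_{ij}\text{ for all }i,j\},\qquad c_{ij}\in\R\cup\{+\infty\}.
\end{equation}
Other examples are the Lipschitz functions on a finite metric space and the monotone functions
of bounded range on a finite partial order.

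\subsection{Estimator and price}

The samples of client $i$ are independent $N(\theta_i,1)$ variables, independent across clients,
and $f_i$ is their negative log-likelihood. The vector of local sample means is
\[
Y=\theta+\zeta,\qquad \zeta_i=\xi_i/\sqrt{w_i},\qquad \xi_1,\dots,\xi_n\ \text{i.i.d. }N(0,1).
\]
Thus $\zeta$ is a standard Gaussian vector for our inner product. The constrained solution
$\hat x$ is the projection of $Y$ onto $K$. Its worst-case risk and the minimax risk are
\[
R=\sup_{\theta\in K}\E\norm{\hat x-\theta}^2,\qquad
k=\inf_{\tilde x}\sup_{\theta\in K}\E\norm{\tilde x(Y)-\theta}^2,
\]
and the price is $R/k$. We have $1\le k\le n$, because $K$ contains a line and the estimator $Y$
has risk $n$. So $k$ is an effective number of models: it is $1$ under consensus and $n$ without
constraints.

Remark: A different noise variance is absorbed by rescaling the tolerances. In the same way,
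equal sample sizes reduce to $w_i=1$ and $N=n$. For models in $\R^p$ with isotropic noise and
entrywise constraints, as in~\cite{parsons}, both risks are sums over the $p$ entries (for $k$,
take a product of nearly least favorable priors). The largest price is then the same as for $p=1$.

\section{Theoretical Analysis}

The upper bounds need only that the constraints are correct.

\begin{assumption}\label{ass}
$K$ is a difference system and $\theta\in K$.
\end{assumption}

We write $h=\hat x-\theta$ for the error, $b=\E h$ for the bias and $v=h-b$ for the fluctuation.
The first lemma turns any well-concentrated random element of $K$ into a lower bound on $k$.

\begin{lemma}\label{lem:prior}
Let $\Theta$ be a random element of $K$ with
$\E\exp\ip{u}{\Theta-\E\Theta}\le\exp(\norm{u}^2/2)$ for all $u\in\R^n$. Then
$\E\norm{\Theta-\E\Theta}^2\le4k$. In particular, $\E\norm{v}^2\le4k$.
\end{lemma}

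This uses only convexity. For difference systems, the minimax risk also controls the bias.

\begin{theorem}\label{thm:tail}
Under Assumption~\ref{ass}, for every $t>0$,
\[
w\big(\{i:|b_i|>t\}\big)\le \frac{Ck^2}{t^3}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Every difference system satisfies $R\le C\,\Phi(k)$, where
\[
\Phi(k)=\min\big\{N^{1/3}k^{4/3},\ \sqrt{nk}\big\}.
\]
\end{theorem}

These three statements are proved in Appendix~\ref{app:upper}. The next theorem, proved in
Appendix~\ref{app:lower}, shows that $\Phi$ cannot be improved in any range of the parameters.

\begin{theorem}\label{thm:lower}
For all integers $2\le n\le N$ and every real $\kappa\in[1,n]$, there is an instance
of~\eqref{eq:P} on a connected planar graph, with $n$ clients and $N$ samples, such that
$c\kappa\le k\le3\kappa$ and $R\ge c\,\Phi(\kappa)$.
\end{theorem}

\textbf{Price of the Constraints\quad}
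Maximizing over $k$ answers question a).

\begin{corollary}\label{cor:price}
Over all instances of~\eqref{eq:P} with $n$ clients and $N$ samples, and also over all
difference systems,
\[
\sup\frac Rk\ \asymp\ \min\big\{(nN)^{1/5},\ n^{1/2}\big\}.
\]
Over instances with equal sample sizes, $\sup R/k\asymp n^{2/5}$.
\end{corollary}

\begin{proof}
We have $\Phi(k)/k=\min\{(Nk)^{1/3},(n/k)^{1/2}\}$. This is at most $n^{1/2}$, as $k\ge1$. It is
also at most the geometric mean of the two terms with weights $3/5$ and $2/5$, which is
$(nN)^{1/5}$. The smaller of these two bounds is attained at $\max\{1,n^{3/5}N^{-2/5}\}$, and we
take this value as $\kappa$ in Theorem~\ref{thm:lower}. Equal sample sizes reduce to $N=n$.
\end{proof}

\textbf{Comparison\quad}
For Lipschitz least squares on $n$ points, the results of Section~2 give the exponent $3/35$ for
the price on cubes~\cite{wang} and the general upper bound $1/2$~\cite{pn}.
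Corollary~\ref{cor:price} shows that the extremal exponent is $2/5$. So with equal sample sizes,
difference constraints are polynomially safer than arbitrary convex constraints. This advantage
shrinks with imbalance and disappears when $N$ reaches $n^{3/2}$.

\section{Extremal Networks}

\textbf{Setup\quad}
We use three families of networks. A \emph{relay chain} with positive integer parameters $L,m,M$
has hubs $a_0,\dots,a_L$. For $1\le l\le L$, it has a set $S_l$ of $m$ relays, each adjacent to
$a_{l-1}$ and $a_l$ only. The end hubs may also have leaves. The hub $a_0$ and its leaves hold
$M$ samples in total, and $a_L$ and its leaves hold at least $M$. Every other client holds one
sample. Leaves have tolerance $0$, and all other clients have tolerance $\eps=m/(LM)$.

The other two families consist of squads of equal size in a row. In a \emph{convoy}, two clients
are adjacent when their squads are equal or consecutive. This is the radio-range graph of squads
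spaced one range apart on a line. In a \emph{sparse strip}, every squad is a copy of one
$4$-regular graph with Laplacian spectral gap at least a universal constant $\gamma>0$, and
corresponding clients of consecutive squads are adjacent. Such $4$-regular graphs exist for all
large sizes~\cite{friedman}. All degrees in a sparse strip are five or six.

\textbf{Risk Comparison\quad}
Relay chains give Theorem~\ref{thm:lower} through the following lemma.

\begin{lemma}\label{lem:relay}
If $Lm\le M\le m^2/800$, the relay chain has $k\le L+1+Lm\eps^2$ and $R\ge m^2/(150M)$.
\end{lemma}

The other two families answer question b). They need neither unequal tolerances nor unequal
sample sizes.

\begin{theorem}\label{thm:strip}
For either form of the constraints, \eqref{eq:P} or~\eqref{eq:lift}, there are arbitrarily large
convoys and sparse strips, with one sample per client and one common tolerance, on which
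$k\asymp n^{1/5}$ and $R\asymp n^{3/5}$.
\end{theorem}

The proofs are in Appendices~\ref{app:lower} and~\ref{app:strip}, and Table~\ref{tab} collects
the rates. In every row, averaging over fixed groups of nearby clients attains the order of $k$.
By Lemma~\ref{lem:prior}, all but a vanishing fraction of $R$ is squared bias.

\begin{table}[ht]
\centering
\begin{tabular}{llccc}
\toprule
Network & Samples & Minimax risk $k$ & Constrained risk $R$ & Price\\
\midrule
Convoy, sparse strip & $N=n$ & $n^{1/5}$ & $n^{3/5}$ & $n^{2/5}$\\
Relay chain & $N=n$ & $1$ & $n^{1/3}$ & $n^{1/3}$\\
Relay chain & $n\le N\le n^{3/2}$ & $n^{3/5}N^{-2/5}$ & $n^{4/5}N^{-1/5}$ & $(nN)^{1/5}$\\
Relay chain & $N\ge n^{3/2}$ & $1$ & $n^{1/2}$ & $n^{1/2}$\\
\bottomrule
\end{tabular}
\caption{Proved orders of magnitude. In each row, $R$ is as large as possible given $n$, $N$ and $k$.}
\label{tab}
\end{table}

\section{Conclusion and Future Work}

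Hard proximity constraints can be strongly biased even when they are all correct. With equal
sample sizes they can multiply the minimax risk by a factor of order $n^{2/5}$, and never by more.
The lower bounds apply to any class of FL problems that contains Gaussian mean estimation.
The upper bounds are proved only for that problem. We do not know whether they extend to losses
that couple the entries of a model, or to Euclidean-norm constraints on vector models. It also
remains to characterize the graphs whose price is bounded for all tolerances.

\appendix

\section{Hard Constraints: Upper Bound Analysis}\label{app:upper}

The argument has four steps.
\begin{enumerate}
\item A well-concentrated random element of $K$ has variance at most $4k$.
\item The maximum of many independent copies of $\hat x$ is such an element. This bounds the
fourth moments of the fluctuations.
\item Bias above a level $t$ requires many clients whose errors fluctuate across $t$.
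\item Reshaping the bias vector gives further elements of $K$. Hence, among $\lceil8k\rceil$
equally spaced levels, at least half have few clients nearby. By Step~2, few distant clients
cross a typical one of these levels.
\end{enumerate}

We use the optimality condition of the projection in the following form:
\begin{equation}\label{eq:opt}
\text{if } \hat x+\eta u\in K \text{ for some }\eta>0,\text{ then } \ip{\zeta}{u}\le\ip{h}{u}.
\end{equation}
We also use Gaussian concentration~\cite[Theorem~5.5]{blm}: a real $\lambda$-Lipschitz function
$F$ of a standard Gaussian vector satisfies $\E e^{F-\E F}\le e^{\lambda^2/2}$. The moment
condition of Lemma~\ref{lem:prior} therefore holds in the first of the following cases. It holds
in the second because $\cosh s\le e^{s^2/2}$.
\begin{itemize}
\item[(G)] $\Theta$ is a $1$-Lipschitz function of a standard Gaussian vector of any dimension.
\item[(S)] $\Theta=x+\sum_j\pm u_j$, with independent uniform signs and orthogonal vectors $u_j$
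of norm at most $1$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
Since $K$ is closed and convex, $\E\Theta\in K$. Translate so that $\E\Theta=0$, and put
$V=\E\norm{\Theta}^2$. Then $X=\Theta/\sqrt2$ lies in $K$. Use its law $\pi$ as a prior, and
observe $Z=X+\zeta'$ with $\zeta'$ an independent standard Gaussian vector. Let $\pi_Z$ be the
posterior and $\bar X$ its mean. The variational formula for relative entropy gives, for all $u$,
\[
\ip{u}{\bar X}\le \mathrm{KL}(\pi_Z\,\|\,\pi)+\log\E e^{\ip{u}{X}}
\le \mathrm{KL}(\pi_Z\,\|\,\pi)+\norm{u}^2/4 .
\]
The choice $u=2\bar X$ yields $\norm{\bar X}^2\le\mathrm{KL}(\pi_Z\,\|\,\pi)$. The expectation of
the right side is the mutual information of $X$ and $Z$. It is at most the expected divergence
of the law of $Z$ given $X$ from the law of $\zeta'$, which is $\E\norm{X}^2/2=V/4$. The minimax
risk is at least the Bayes risk, so
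\[
k\ge\E\norm{X}^2-\E\norm{\bar X}^2\ge V/2-V/4=V/4 .
\]
Finally, projections are $1$-Lipschitz, so (G) applies to $\Theta=\hat x$.
\end{proof}

Next we record two closure properties, familiar from discrete convex analysis~\cite{murota}.

\begin{lemma}\label{lem:closure}
A difference system $K$ is closed under entrywise maxima and minima. If $x\in K$, $x+u\in K$,
and $\phi:\R\to\R$ is nondecreasing and $1$-Lipschitz, then $x+\phi(u)\in K$.
\end{lemma}

\begin{proof}
The inequality $x_i\le x_j+c_{ij}$ passes to maxima and minima. Also,
$\phi(u_i)-\phi(u_j)=\lambda_{ij}(u_i-u_j)$ for some $\lambda_{ij}\in[0,1]$. So each constraint
for $x+\phi(u)$ is a convex combination of the same constraint for $x$ and for $x+u$.
\end{proof}

Lemma~\ref{lem:fourth} strengthens the variance bound. It is what removes logarithms from
Theorem~\ref{thm:tail}.

\begin{lemma}\label{lem:fourth}
Under Assumption~\ref{ass}, $\sum_iw_i(\E v_i^4)^{1/2}\le Ck$.
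\end{lemma}

\begin{proof}
Let $v^1,v^2,\dots$ be copies of $v$ computed from independent noise vectors. For $r\ge0$ put
$X_r=\max_{l\le2^r}v^l$ and $\mu_r=\E X_r$. The vector $\theta+b+X_r$ is a maximum of copies of
$\hat x$, so it lies in $K$. It is a $1$-Lipschitz function of the $2^r$ noise vectors jointly,
because
\[
\norm{\max_lx^l-\max_lz^l}^2\le\sum_l\norm{x^l-z^l}^2 .
\]
By Lemma~\ref{lem:prior} and (G), $\E\norm{X_r-\mu_r}^2\le4k$. If $X_r'$ is an independent copy
of $X_r$, then $X_{r+1}$ has the law of $\max\{X_r,X_r'\}$. Hence
$\mu_{r+1}-\mu_r=\frac12\E|X_r-X_r'|$, a nonnegative vector of norm at most $\sqrt{2k}$.
Since $\mu_0=0$,
\begin{equation}\label{eq:mu}
\norm{\mu_r}\le r\sqrt{2k}.
\end{equation}

Fix a client $i$. Since $\E v_i=0$, Jensen's inequality gives
$\E(X_{r,i})_+\le\E\max\{X_{r,i},v_i^{2^r+1}\}\le\mu_{r+1,i}$. By Markov's inequality,
$\Pr(X_{r,i}>2\mu_{r+1,i})\le1/2$. Thus $p=\Pr(v_i>2\mu_{r+1,i})$ satisfies
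$(1-p)^{2^r}\ge1/2$, so $p\le2^{-r}$. In particular, almost surely there is a least $s\ge1$ with
$v_i\le2\mu_{s,i}$, and therefore
\[
(v_i)_+\le2\mu_{1,i}+\sum_{r\ge0}2\mu_{r+2,i}\,\one\{v_i>2\mu_{r+1,i}\}.
\]
The triangle inequality in $L^4$ gives
$(\E(v_i)_+^4)^{1/4}\le2\mu_{1,i}+2\sum_{r\ge0}2^{-r/4}\mu_{r+2,i}$. By~\eqref{eq:mu}, the vector
of these right sides has norm at most $C\sqrt k$. The same argument with minima bounds the
negative parts.
\end{proof}

Define $\Gamma(t)=\sum_iw_i(b_i-t)_+$, a nonincreasing function of $t$.
Lemma~\ref{lem:level} bounds it by the fluctuations across level $t$.

\begin{lemma}\label{lem:level}
Under Assumption~\ref{ass}, for every $t\ge0$,
\[
\Gamma(t)\le\sum_iw_i\,\E\big[|\xi_i|\,\one\{|v_i|\ge|b_i-t|\}\big].
\]
\end{lemma}

\begin{proof}
Let $U=\{i:h_i>t\}$. Moving $\hat x$ in the direction $-\one_U$ increases $\hat x_i-\hat x_j$
only if $i\notin U$ and $j\in U$. In that case $h_i<h_j$, so
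$\hat x_i-\hat x_j<\theta_i-\theta_j\le c_{ij}$. A small such move is therefore feasible, and
\eqref{eq:opt} gives
\[
\sum_iw_i(h_i-t)_+\le\ip{h}{\one_U}\le\ip{\zeta}{\one_U}=\sum_i\sqrt{w_i}\,\xi_i\one\{h_i>t\}.
\]
Take expectations. The left side becomes at least $\Gamma(t)$, by Jensen's inequality. On the
right we may replace $\one\{h_i>t\}$ by $\one\{h_i>t\}-\one\{b_i>t\}$, since $\E\xi_i=0$. This
difference vanishes unless $|v_i|\ge|b_i-t|$. Finally, $\sqrt{w_i}\le w_i$.
\end{proof}

We can now prove the two upper bounds.

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Fix $T>0$. Put $J=\lceil8k\rceil\le9k$, $d=T/J$, and $t_j=(j-\frac12)d$ for $1\le j\le J$. The
tent functions $\tau_j(s)=(d/2-|s-t_j|)_+$ are positive on disjoint intervals. For any
$\lambda_j\in[-1,1]$, the function $\phi(s)=\frac12\big(s+\sum_j\lambda_j\tau_j(s)\big)$ is
nondecreasing and $1$-Lipschitz. Both $\theta$ and $\theta+b=\E\hat x$ lie in $K$, so
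Lemma~\ref{lem:closure} gives
\[
\theta+\tfrac12b+\sum_j\lambda_ju_j\in K,\qquad\text{where } u_j=\tfrac12\tau_j(b).
\]
The $u_j$ have disjoint supports. Take $\lambda_j=\pm1/\max\{1,\norm{u_j}\}$ with independent
uniform signs. Lemma~\ref{lem:prior} and (S) give
\[
\sum_j\min\{1,\norm{u_j}^2\}\le4k\le J/2 .
\]
So the set $\mathcal J=\{j:\norm{u_j}<1\}$ has at least $J/2$ elements.

If $|b_i-t_j|\le d/4$, then the $i$th entry of $u_j$ is at least $d/8$. For $j\in\mathcal J$,
such clients therefore hold at most $64/d^2$ samples. Since $t_j\le T$, Lemma~\ref{lem:level}
gives, for $j\in\mathcal J$,
\begin{equation}\label{eq:split}
\Gamma(T)\le\Gamma(t_j)\le\frac{64}{d^2}
+\sum_iw_i\,\E\big[|\xi_i|\,\one\{d/4<|b_i-t_j|\le|v_i|\}\big].
\end{equation}
For fixed $i$, the number of $j$ with $d/4<|b_i-t_j|\le|v_i|$ is at most
\[
(1+2|v_i|/d)\,\one\{|v_i|>d/4\}\le24v_i^2/d^2 .
\]
Average~\eqref{eq:split} over $\mathcal J$. Using $\E|\xi_i|v_i^2\le(\E v_i^4)^{1/2}$ and
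Lemma~\ref{lem:fourth}, we obtain
\[
\Gamma(T)\le\frac{64}{d^2}+\frac{48}{Jd^2}\sum_iw_i(\E v_i^4)^{1/2}\le\frac{C}{d^2}
\le\frac{Ck^2}{T^2}.
\]
Hence $w(\{i:b_i>2T\})\le\Gamma(T)/T\le Ck^2/T^3$. The negative tail follows by replacing
$(K,\theta,\zeta)$ with $(-K,-\theta,-\zeta)$, which preserves Assumption~\ref{ass} and $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\theta\in K$. By Theorem~\ref{thm:tail}, for every $T>0$,
\[
\norm{b}^2=\int_0^\infty2t\,w(\{i:|b_i|>t\})\,dt\le NT^2+Ck^2/T .
\]
With $T=(k^2/N)^{1/3}$ we get $\E\norm{h}^2\le\norm{b}^2+4k\le CN^{1/3}k^{4/3}$. For the second
bound, apply~\eqref{eq:opt} with $u=-h$ and then Lemma~\ref{lem:prior}:
\begin{equation}\label{eq:sqrt}
\E\norm{h}^2\le\E\ip{\zeta}{h}=\E\ip{\zeta}{v}\le\big(n\,\E\norm{v}^2\big)^{1/2}\le2\sqrt{nk}.
\end{equation}
Taking the supremum over $\theta$ proves the theorem.
\end{proof}

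\section{Hard Constraints: Lower Bound Analysis}\label{app:lower}

We first analyze a relay chain and then choose its parameters.

\begin{proof}[Proof of Lemma~\ref{lem:relay}]
Group each hub $a_l$ with its leaves and, if $l\ge1$, with $S_l$. Estimate $\theta$ by the pooled
sample mean of each group. This is an orthogonal projection of rank $L+1$, so its variance is
$L+1$. Every $\theta\in K$ is within squared distance $Lm\eps^2$ of the vector that equals
$\theta_{a_l}$ on group $l$. This proves the bound on $k$.

For the bound on $R$, let $\theta$ equal $2l\eps$ on $a_l$ and its leaves, and $(2l-1)\eps$ on
$S_l$. Then $\theta\in K$. Let $W_l$ consist of $a_0,\dots,a_{l-1}$, the leaves of $a_0$, and
$S_1,\dots,S_{l-1}$. These sets increase with $l$, and $w(W_l\cup S_l)\le M+L+Lm\le3M$.
Let $\mathcal E$ be the event that
\[
\ip{\zeta}{\one_{W_l}}\ge-\frac m{10}\quad\text{and}\quad
\sum_{i\in S_l}(\xi_i)_+\ge\frac{3m}{10}\qquad\text{for all }1\le l\le L.
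\]
By Kolmogorov's maximal inequality, the first condition fails for some $l$ with probability at
most $300M/m^2$. The variable $(\xi_i)_+$ has mean above $0.39$ and variance below $1/2$. By
Chebyshev's inequality, the second condition fails for some $l$ with probability at most
$100L/m\le100M/m^2$. Thus $\Pr(\mathcal E)\ge1/2$. On $\mathcal E$ there are two cases.

\textbf{Case 1:} $\hat x_{a_l}\le\hat x_{a_{l-1}}$ for all $l$. Then
$h_{a_0}-h_{a_L}\ge2L\eps$. Each leaf has the same error as its hub, so
\[
\norm{h}^2\ge M(h_{a_0}^2+h_{a_L}^2)\ge2ML^2\eps^2=2m^2/M .
\]

\textbf{Case 2:} $\hat x_{a_l}>\hat x_{a_{l-1}}$ for some $l$. Let
$U=W_l\cup\{i\in S_l:\xi_i>0\}$. An edge leaving $U$ joins either a relay $i\in S_l\cap U$ to
$a_l$, or $a_{l-1}$ to a relay $i\in S_l\setminus U$. For every $i\in S_l$,
\[
\hat x_i-\hat x_{a_l}<\hat x_i-\hat x_{a_{l-1}}\le\eps,\qquad
\hat x_{a_{l-1}}-\hat x_i<\hat x_{a_l}-\hat x_i\le\eps .
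\]
So $\hat x$ can be raised slightly on $U$ without leaving $K$. By~\eqref{eq:opt},
$\ip{h}{\one_U}\ge\ip{\zeta}{\one_U}\ge m/5$. Since $w(U)\le3M$, the Cauchy--Schwarz inequality
gives $\norm{h}^2\ge m^2/(75M)$.

In both cases $\norm{h}^2\ge m^2/(75M)$, and hence $R\ge m^2/(150M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $q=\Phi(\kappa)/\kappa$, so that $q^2\kappa\le n$ and $q^3/\kappa\le N$.

Suppose first that $q<25600$. Take a star with common tolerance $\eps=\sqrt{\kappa/n}\le1$, one
sample at each leaf, and all other samples at the center. The global sample mean shows that
$k\le1+\kappa$. Apply Lemma~\ref{lem:prior} and (S) with value $0$ at the center and $\pm\eps$ at
the leaves. This gives $R\ge k\ge(n-1)\eps^2/4\ge\kappa/8\ge c\,\Phi(\kappa)$.

Now let $q\ge25600$, and set
\[
L=\lfloor\min\{\sqrt q,\kappa\}\rfloor,\qquad
m=\Big\lfloor\frac{q^2\kappa}{16L}\Big\rfloor,\qquad
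s=\lfloor q/L\rfloor,\qquad M=ms .
\]
Each floor has argument at least $1$, so it is at least half of its argument. Since $s\ge L$, we
have $M\ge Lm$. Moreover,
\[
\frac{m^2}M=\frac ms\ge\frac{q\kappa}{32}\ge800,\qquad
\eps=\frac1{Ls}\le\frac2q,\qquad
Lm\le\frac{q^2\kappa}{16}\le\frac n{16},
\]
and
\[
M\le\frac{q^3\kappa}{16L^2}\le\frac14\max\Big\{q^2\kappa,\frac{q^3}{\kappa}\Big\}\le\frac N4 .
\]

We check that the chain can be built with exactly $n$ clients and $N$ samples. The relays and
inner hubs number $Lm+L-1\le n/8$. This leaves $n'\ge2$ clients and $N'\ge\max\{n',7N/8\}$
samples for the two ends. Give the left end $\min\{M,n'-1\}$ clients and $M$ samples. The right
end receives $N'-M\ge M$ samples and $\max\{n'-M,1\}\le N'-M$ clients. So every client can be
given at least one sample. The graph is connected and planar.

Lemma~\ref{lem:relay} now gives $k\le\kappa+1+\kappa/4\le3\kappa$ and
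$R\ge q\kappa/4800=\Phi(\kappa)/4800$. If $k\le\kappa$, then Theorem~\ref{thm:upper} gives
$R\le C\Phi(k)\le C\sqrt{k/\kappa}\,\Phi(\kappa)$. Hence $k\ge c\kappa$ in all cases.
\end{proof}

\section{Hard Constraints: One Common Tolerance}\label{app:strip}

Here every $w_i=1$, so $\zeta=\xi$. We treat convoys and sparse strips together. As
in~\cite{peng,wang}, we compare $\hat x$ with a flat vector that fits the noise.

\begin{lemma}\label{lem:strip}
Fix $\alpha\ge1$, let $B=\lceil256\alpha\rceil$, and let $L$ be a positive multiple of $B$. Put
$m=2L^4$, $n=Lm$ and $\eps=1/(4L^2)$. Consider~\eqref{eq:P} with common tolerance $\eps$ on
clients $(l,j)$, where $1\le l\le L$ is the layer and $1\le j\le m$ is the column. Suppose that
\begin{enumerate}
\item[(a)] every edge joins equal or consecutive layers;
\item[(b)] $(l,j)$ is adjacent to $(l+1,j)$ for all $l<L$ and all $j$;
\item[(c)] for every $x\in K$ and every $l$, $\sum_j(x_{lj}-\bar x_l)^2\le\alpha m\eps^2$, where
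$\bar x_l$ is the mean of $x$ on layer $l$.
\end{enumerate}
Then $k\le(1+\alpha)L$ and $R\ge c_\alpha L^3$, where $c_\alpha>0$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
Let $Q$ be the orthogonal projection that averages each layer. By (c), the estimator $QY$ has
risk at most $L+\alpha n\eps^2\le(1+\alpha)L$. For the bound on $R$, take $\theta_{lj}=l\eps$,
which is in $K$ by (a).

\textbf{Step 1: the error is correlated with the noise.}
The vector $x'$ with entries $\eps\one\{\xi_{lj}>0\}$ is in $K$, and the entries of
$h'=x'-\theta$ are at most $L\eps$ in absolute value. From $\norm{Y-\hat x}\le\norm{Y-x'}$ we get
$\ip{\xi}{h}\ge\ip{\xi}{h'}-\frac12\norm{h'}^2$. Hence
\[
\E\ip{\xi}{h}\ge\frac{n\eps}{\sqrt{2\pi}}-\frac{nL^2\eps^2}2\ge\frac{n\eps}4 .
\]

\textbf{Step 2: the error varies along columns.}
Cut every column into blocks of $B$ consecutive clients. Let $P$ be the orthogonal projection
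that averages each block, and write
\[
h=(I-P)h+P(I-Q)h+PQh .
\]
By (c), $(I-Q)h=(I-Q)\hat x$ has norm at most $\eps\sqrt{\alpha n}$. Also $\E\norm{P\xi}^2=n/B$.
So $\E\ip{\xi}{P(I-Q)h}\le n\eps/16$. Since $\E\norm{QP\xi}^2\le L$, we have
$\E\ip{\xi}{PQh}\le\sqrt{LR}$. If $\sqrt{LR}\ge n\eps/16=L^3/32$, the lemma follows. Otherwise
Step~1 gives $\E\ip{\xi}{(I-P)h}\ge n\eps/8$, and by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rough}
\E\norm{(I-P)h}^2\ge n\eps^2/64 .
\end{equation}

\textbf{Step 3: the variation accumulates.}
By (b) and the choice of $\theta$, we have $0\le h_{lj}-h_{l+1,j}\le2\eps$. A block across which
$h$ drops by $\delta\le2B\eps$ contributes at most $B\delta^2\le2B^2\eps\delta$ to
$\norm{(I-P)h}^2$. With $D_j=h_{1j}-h_{Lj}$, it follows that
$\norm{(I-P)h}^2\le2B^2\eps\sum_jD_j$. By~\eqref{eq:rough},
\[
\frac1m\sum_j\E D_j\ge\frac{L\eps}{128B^2}.
\]
At one end of column $j$ we have $|h|\ge D_j/2$. Then $|h|\ge D_j/4$ within
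$D_j/(8\eps)\le(L-1)/4$ steps of that end, so
$\sum_lh_{lj}^2\ge D_j^3/(128\eps)$. This is a discrete form of an inequality used
in~\cite{wang}. Summing over $j$ and applying Jensen's inequality gives
\[
R\ge\frac m{128\eps}\Big(\frac{L\eps}{128B^2}\Big)^3=c_\alpha L^3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strip}]
Let $\alpha=1+3/\gamma$, and let $L$ be a large multiple of $B$. For~\eqref{eq:P}, take $L$
squads of $m$ clients and let each squad be a layer. With a common tolerance, \eqref{eq:lift} has
the same feasible set as~\eqref{eq:P} on the square of the graph. In this case take $2L$ squads
of $m/2$ clients, and let squads $2l-1$ and $2l$ form layer $l$. Conditions (a) and (b) hold in
both cases.

In a convoy every layer is a clique, so (c) holds. In a sparse strip, a squad of size $s$ has
$2s$ internal edges. By the spectral gap, the squared deviations of $x\in K$ from its mean on
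that squad sum to at most $2s\eps^2/\gamma$. This gives (c) when layers are squads. The next
squad is matched to this one, so its squared deviations from the same mean sum to at most
$4s\eps^2/\gamma+2s\eps^2$. With $s=m/2$, the two sums add up to at most $\alpha m\eps^2$, which
gives (c) when layers are pairs of squads.

Since $n=2L^5$, Lemma~\ref{lem:strip} yields $k\le Cn^{1/5}$ and $R\ge cn^{3/5}$. The reverse
inequalities follow from these and the bound $R\le2\sqrt{nk}$ in~\eqref{eq:sqrt}.
\end{proof}

\end{document}
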